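# Pooled Classifiers and the Number of Information Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior vs. posterior curve of a binary classifier has one point of maximum curvature, Balayla's information threshold, where the prior $\phi_e$ and posterior $\rho_e$ add up to 1. We ask what becomes of this point when posteriors are averaged over classifiers of unequal strength. The curvature may then have several local maxima. Each satisfies $\phi_e+\rho_e\le1$, with equality only if all the likelihood ratios $L$ agree. Let $N(K)$ be the largest possible number of such thresholds when $L-1$ varies by a factor of at most $K$, with no limit on the number of classifiers. We prove that $N(K)=1$ exactly when $K\le2+\sqrt3$, and that, as $K\to\infty$:

$$N(K)\sim\frac{\sqrt3\,\pi}{4}\sqrt K$$

Thus a single threshold is guaranteed only for evidence of fairly uniform strength.

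## 1. Glossary of Terminology

Table 1 collects the terms used below.

**Table 1. Glossary**

| Parameter | Notation | Definition |
|---|---|---|
| True positive and negative rates | $a,b$ | Sensitivity and specificity |
| Likelihood ratio | $L$ | $a/(1-b)$ |
| Prior | $\phi$ | Probability of the hypothesis before the result |
| Posterior | $\rho_L(\phi)$ | Its probability after a positive result |
| Pool | | A probability distribution for $L$ with compact support in $(1,\infty)$ |
| Pooled curve | $\rho(\phi)$ | The mean of $\rho_L(\phi)$ over the pool |
| Spread | | $(L_{\max}-1)/(L_{\min}-1)$ |
| Threshold | $(\phi_e,\rho_e)$ | A local maximum of the curvature of $\rho$ with $0<\phi_e<1$ |
| Threshold count | $N(K)$ | The supremum of the number of thresholds over pools of spread at most $K$ |

## 2. Evidence of Uneven Strength

Balayla located the point of maximum curvature of a screening curve [1]. He later showed that prior and posterior sum to 1 there, and proposed this as a benchmark for having enough information [2]. Both results concern one classifier with one likelihood ratio.

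Evidence is seldom so uniform. Members of a panel use different tests, and a single observer meets strong clues on some occasions and weak ones on others. Where does the average of their curves bend, and how many times can it do so?

We know of no earlier treatment of this question. Averaging probabilities is Stone's opinion pool [3]. Hart and Rinott [4] show that an expected posterior can have many modes as a function of sample size, whereas our variable is the prior. Piene, Riener and Shapiro [5] study the number of curvature extrema of an algebraic curve in terms of its degree. A pool of given spread can have arbitrarily large degree, or fail to be algebraic, so bounds by degree do not even show that $N(K)$ is finite.

## 3. Bayes' Theorem for a Pool of Classifiers

Put $s=1/(L-1)$. Bayes' theorem gives:

$$\rho_L(\phi)=\frac{L\phi}{1+(L-1)\phi}=\frac{(1+s)\phi}{\phi+s},\qquad \rho(\phi)=\mathbb E[\rho_L(\phi)] \tag{1}$$

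Each posterior is computed with its own likelihood ratio, and the weights of the average do not depend on $\phi$.

Let $\mu$ be the distribution of $s$, weighted by $s(1+s)$. The spread is $s_{\max}/s_{\min}$. Define:

$$m_j(x)=\int\frac{d\mu(s)}{(x+s)^j},\qquad\text{so that}\qquad m_j'=-j\,m_{j+1} \tag{2}$$

Differentiating (1), we obtain $\rho'=m_2$ and $\rho''=-2m_3$.

## 4. Properties of the Pooled Curve

The curvature and its derivative are:

$$\kappa=\frac{2m_3}{(1+m_2^2)^{3/2}},\qquad \kappa'=\frac{6V}{(1+m_2^2)^{5/2}},\qquad V=2m_2m_3^2-m_4(1+m_2^2) \tag{3}$$

By Cauchy–Schwarz, $m_3^2\le m_2m_4$. Therefore:

$$V\le m_4(m_2^2-1) \tag{4}$$

In particular, the slope is at least 1 at every zero of $V$. Since $\rho'(1)=\mathbb E[1/L]<1$, we also have $V(1)<0$. Being analytic, $V$ has finitely many zeros in $[0,1]$. A local minimum of $\kappa$ separates any two thresholds, so **$N$ thresholds require at least $2N-1$ zeros of $V$ in $(0,1)$.**

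Equations (2)–(4) make sense on $[0,\infty)$ for any nonzero finite positive measure $\mu$ with compact support in $(0,\infty)$. The following lemma lets us use any such measure to build examples.

**Lemma 1.** *If the function $\kappa$ of such a measure has $k\ge1$ local maxima in $(0,\infty)$, there is a pool with $k$ thresholds, spread $s_{\max}/s_{\min}$, and the same number of support points.*

*Proof.* Consider the bounded, strictly concave function:

$$F(x)=\int_0^x m_2(y)\,dy=\int\frac{x}{s(x+s)}\,d\mu(s) \tag{5}$$

At each local maximum $x_e$, (4) gives $F'(x_e)\ge1$, whence $F(x_e)>x_e$. So $F$ has a unique positive fixed point $X$, which exceeds every $x_e$. Now:

$$\frac{F(X\phi)}{X}=\int\rho_{1+X/s}(\phi)\,\frac{d\mu(s)}{s(X+s)}$$

The weights have total mass $F(X)/X=1$. This is a pooled curve with the stated spread, and its curvature is $X\kappa(X\phi)$. **Q.E.D.**

## 5. The Information Thresholds of a Pool

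### 5.1 A Numerical Illustration

Take two classifiers from Table 3 of [2]: $(a,b)=(0.95,0.99)$, with $L=95$, and $(a,b)=(0.75,0.85)$, with $L=5$. Give them weights $0.1$ and $0.9$. At $\phi=0,\ 0.02,\ 0.15,\ 0.3$, the signs of $V$ are $+,-,+,-$, so the curvature peaks at least twice.

**Table 2. Two classifiers and their pool (rounded values)**

| Curve | $\phi_e$ | $\rho_e$ | $\phi_e+\rho_e$ |
|---|---|---|---|
| $L=95$ | 0.093 | 0.907 | 1 |
| $L=5$ | 0.309 | 0.691 | 1 |
| Pool, first threshold | 0.008 | 0.077 | 0.085 |
| Pool, second threshold | 0.28 | 0.69 | 0.97 |

Both pooled sums fall below 1. This always happens.

**Theorem 1.** *At every threshold of every pool:*

$$\boxed{\ \phi_e+\rho_e\le1-\frac{\operatorname{Var}\rho_L(\phi_e)}{\rho_e-\phi_e}\le 1\ }$$

*Moreover, $\phi_e+\rho_e=1$ if and only if $L$ is constant.*

### 5.2 Proof of $\phi_e+\rho_e\le1$

Each member of the pool satisfies $\phi(1-\phi)\rho_L'=\rho_L(1-\rho_L)$. Averaging, we obtain:

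$$\phi(1-\phi)\rho'=\rho(1-\rho)-\operatorname{Var}\rho_L$$

At a threshold $\rho'\ge1$ by (4). Hence:

$$\operatorname{Var}\rho_L(\phi_e)\le\rho_e(1-\rho_e)-\phi_e(1-\phi_e)=(\rho_e-\phi_e)(1-\phi_e-\rho_e)$$

Since $L>1$, we may divide by $\rho_e-\phi_e>0$. The variance is positive unless $L$ is constant, because $\rho_L(\phi_e)$ increases strictly with $L$. If $L$ is constant, (4) is an equality, so $\rho'(\phi_e)=1$ and the sum is 1, as in [2]. **Q.E.D.**

### 5.3 The Marital Status Thought Experiment Revisited

The observer in [2] judges from visible clues whether a stranger is married. Suppose the clue is usually a wedding band, with $L=95$. On a small fraction $\delta$ of occasions it is a marriage certificate, with a very large likelihood ratio $M$. Both curves have area above $0.95$, the standard of adequacy proposed in [2].

Fix $\delta$ and let $M\to\infty$. For each $0<\epsilon<1$:

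$$\int_0^\epsilon\kappa\,d\phi=\sin\arctan\rho'(0)-\sin\arctan\rho'(\epsilon)$$

The limit of this expression is at least $1-\sin\arctan95>0$, however small $\epsilon$ is. Thus $\max\kappa\to\infty$. Meanwhile $\kappa(0)\to0$, and $\kappa$ stays bounded on each $[\epsilon,1]$. For large $M$, the global maximum is therefore a threshold, with $\phi_e\to0$ and $\rho_e\le\delta+95\phi_e$.

So Theorem 1 has no positive lower counterpart. Even when every classifier is adequate, the sharpest bend can occur where prior and posterior are both nearly zero.

### 5.4 When is the threshold unique?

The pools above mix very different strengths. We can say exactly how much variation is safe.

**Theorem 2.** *A pool of spread at most $2+\sqrt3$ has at most one threshold. If also $\mathbb E[L]>\sqrt3$, it has exactly one, which is the global maximum of the curvature. For every $K>2+\sqrt3$, some pool of two classifiers with spread at most $K$ has at least two thresholds.*

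### 5.5 Proof of Uniqueness

We first prove a local statement. The moment comparison in its proof is of the classical Chebyshev–Markov kind [6].

**Lemma 2.** *On an interval of positive $x$ where $(x+s_{\max})/(x+s_{\min})<2+\sqrt3$, the function $V$ has at most two zeros.*

*Proof.* Using (2), we obtain:

$$\left(\frac V{m_4}\right)'=\frac{4m_3}{m_4^2}\,W,\qquad W=2m_2(m_3m_5-m_4^2)-m_3^2m_4$$

$$W'=10m_3m_4^2+10m_2(m_4m_5-m_3m_6)$$

We show that $W'<0$ at every zero of $W$. Then $W$ has at most one zero, and Rolle's theorem gives the lemma.

Fix $x$, and let $Z=1/(x+s)$ under the probability measure $(x+s)^{-3}d\mu/m_3$. Write $u$, $v$ and $\theta$ for its mean, variance and third central moment, and put $h=\mathbb E[1/Z]$. The formulas become:

$$W=m_3^3(2hv-u),\qquad W'=-10uW-10m_3^3h\theta$$

It therefore suffices to show that $\theta\le0$ implies $2hv<u$.

This is clear if $v=0$. Otherwise let $A=\min Z$ and $B=u+v/(u-A)$, so that $\mathbb E[(Z-A)(Z-B)]=0$. The inequality $\mathbb E[(Z-A)(\max Z-Z)]\ge0$ gives $B\le\max Z$. Thus $1<B/A<2+\sqrt3$, which implies $(B-A)^2<2AB$. Next:

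$$0\le\mathbb E[(Z-A)(Z-B)^2]=\theta+v(2u-A-B)$$

$$0\le\mathbb E\left[\frac{(Z-A)(Z-B)^2}{Z}\right]=B(A+B-u-ABh)$$

If $\theta\le0$, the first line gives $A+B\le2u$, and the second then gives $h\le u/(AB)$. Since $v=(u-A)(B-u)\le(B-A)^2/4$, we conclude:

$$2hv\le u\,\frac{(B-A)^2}{2AB}<u$$

**Q.E.D.**

If the spread is at most $2+\sqrt3$, Lemma 2 applies to all $x>0$. Two thresholds would require three zeros, so there is at most one.

For existence we use Kantorovich's inequality: a positive random variable whose largest and smallest values have ratio at most $K$ satisfies $\mathbb E[Z^2]\le\frac{(K+1)^2}{4K}(\mathbb EZ)^2$. Applied to $1/s$ under $s^{-2}d\mu/m_2(0)$, it gives $m_2m_4\le\frac32m_3^2$ at $x=0$. Since $m_2(0)=\mathbb E[L]>\sqrt3$:

$$V(0)\ge m_4(0)\left(\tfrac13\mathbb E[L]^2-1\right)>0$$

As $V(1)<0$, the global maximum of $\kappa$ is interior. The last assertion of Theorem 2 is the case $k=2$ of Theorem 3 below. **Q.E.D.**

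## 6. How many thresholds can a pool have?

For $k\ge2$, define:

$$K_k=\cot\frac{\pi}{4k+4}\,\cot\frac{3\pi}{4k+4}$$

**Table 3. Spreads beyond which $k$ thresholds can occur**

| $k$ | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|
| $K_k$ | $2+\sqrt3\approx3.73$ | 7.52 | 12.39 | 18.34 | 52.9 |

**Theorem 3.** *For every $K>K_k$, some pool of $k$ classifiers with spread at most $K$ has at least $k$ thresholds.*

Since $K_k<16(k+1)^2/(3\pi^2)$, it follows that:

$$N(K)\ge\left\lfloor\frac{\sqrt3\,\pi}{4}\sqrt K\right\rfloor-1 \tag{6}$$

Our main result is that no pool, finite or infinite, does asymptotically better.

**Theorem 4.** *The count $N(K)$ is finite for every $K$, and:*

$$\boxed{\ \lim_{K\to\infty}\frac{N(K)}{\sqrt K}=\frac{\sqrt3\,\pi}{4}\ }$$

Both proofs compare the pooled curve with a circle. If the curve follows a circle closely, its curvature is nearly constant and a small perturbation creates many thresholds. Conversely, many thresholds force it to follow a circle, or a parabola as a limiting case. The spread limits how closely it can do so.

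### 6.1 Proof of Theorem 3

**Step 1: Contact with a circle.** We use the classical rational approximation of a square root by Chebyshev polynomials. The polynomials $T_{k+1}$ and $U_k$ of the first and second kind satisfy:

$$T_{k+1}^2-(y^2-1)U_k^2=1,\qquad \frac{T_{k+1}(y)}{U_k(y)}=y-\sum_{i=1}^k\frac{r_i}{y-\cos2i\alpha} \tag{7}$$

Here $\alpha=\pi/(2k+2)$ and $r_i=\sin^2(2i\alpha)/(k+1)$. Put $z=\cos\alpha$ and $u_i=z-\cos2i\alpha>0$. Since $T_{k+1}(z)=0$, we have $z=\sum r_i/u_i$. Therefore:

$$f(x):=x\,\frac{T_{k+1}(z+1/x)}{U_k(z+1/x)}=1+\sum_{i=1}^k\frac{r_i}{u_i}\,\frac{x}{1+u_ix}$$

It follows that $f'/\sin\alpha$ is the function $m_2$ of a measure with $k$ atoms. They lie at $s_i=1/u_i$ and have masses $c_i=r_i/(u_i^3\sin\alpha)$. The spread is:

$$\frac{u_k}{u_1}=\frac{\cos\alpha+\cos2\alpha}{\cos\alpha-\cos2\alpha}=K_k$$

The first identity in (7) gives:

$$f(x)^2=1+2zx-x^2\sin^2\alpha+4^{-k}x^{2k+2}+O(x^{2k+3})$$

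The graph of $\sqrt{1+2zx-x^2\sin^2\alpha}\,/\sin\alpha$ is a circular arc. Hence $f/\sin\alpha$ differs from a circular arc by a positive multiple of $x^{2k+2}$, plus higher-order terms. Its curvature is a constant minus a positive multiple of $x^{2k}$, plus higher-order terms. For some $c>0$, therefore:

$$V(x)=-c\,x^{2k-1}+O(x^{2k})$$

**Step 2: Splitting the zero.** The numbers $m_2(0),\dots,m_{2k+1}(0)$ are local coordinates on the measures with $k$ atoms. Indeed, they equal $\sum_i A_iu_i^j$ for $0\le j\le2k-1$, where $A_i=c_iu_i^2$. Their Jacobian in $(A_i,u_i)$ is $\prod A_i$ times a nonzero confluent Vandermonde determinant.

By (2) and (3), $V^{(j)}$ is a polynomial in $m_2,\dots,m_{j+4}$. It has degree one in $m_{j+4}$, with coefficient a nonzero multiple of $1+m_2^2$. So the following are also smooth local coordinates:

$$m_2(0),\ m_3(0),\ V(0),\ V'(0),\ \dots,\ V^{(2k-3)}(0)$$

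Let $P(t)=t\prod_{j=1}^{k-1}(t^2-j^2)$. For small $\epsilon>0$, keep the first two coordinates fixed. Choose the others so that the new function $V_\epsilon$ agrees through order $2k-3$ at $0$ with $-c\,\epsilon^{2k-1}P(x/\epsilon)$.

The coordinates move by $O(\epsilon^2)$. Consequently the coefficients of $x^{2k-2}$ and $x^{2k-1}$ in $V_\epsilon$ are $O(\epsilon^2)$ and $-c+O(\epsilon^2)$. Uniformly for $|t|\le k$:

$$\epsilon^{1-2k}V_\epsilon(\epsilon t)\longrightarrow-cP(t)$$

For small $\epsilon$, $V_\epsilon$ thus passes from positive to negative at least $k$ times in $(-k\epsilon,k\epsilon)$. Replacing each atom $s_i$ by $s_i-k\epsilon$ moves these local maxima of $\kappa$ into $x>0$. The spread tends to $K_k$ as $\epsilon\to0$, and Lemma 1 supplies the pool. **Q.E.D.**

### 6.2 Where does the constant come from?

We need one result from Simon's local Borg–Marchenko theory ([7, Lemma A.2.1], restated as [8, Lemma 2.5]):

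> If $q\in L^1[0,\tau]$ and $\int_0^\tau q(t)e^{-wt}dt=O(e^{-\tau w})$ as $w\to+\infty$, then $q=0$ almost everywhere on $[0,\tau]$.

We combine it with a convolution square as a test function, a standard device in extremal problems for positive-definite functions (see [9]).

**Lemma 3.** *Let $\beta\ge0$ and $\tau>0$. Suppose that a positive measure $\sigma$ on $[\sqrt{1+\beta^2},\infty)$ satisfies:*

$$\int\frac{d\sigma(\omega)}{w^2+\omega^2}=\frac{w}{w^2+\beta^2}+O(e^{-\tau w})\qquad(w\to+\infty) \tag{8}$$

*Then $\tau\le\sqrt3\,\pi$.*

*Proof.* The following function is even, bounded, continuous and nonnegative:

$$C(t)=\int\frac{1-\cos\omega t}{\omega^2}\,d\sigma(\omega)$$

Its Laplace transform is the left side of (8) divided by $w$. The transform of $\sin(\beta t)/\beta$, read as $t$ when $\beta=0$, is $1/(w^2+\beta^2)$. The range $t>\tau$ contributes $O(e^{-\tau w})$ to each transform. Simon's lemma therefore gives:

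$$C(t)=\frac{\sin\beta t}{\beta}\qquad(0\le t\le\tau) \tag{9}$$

Since $C\ge0$, we must have $\beta\tau\le\pi$.

Let $\chi(t)=1+\cos(2\pi t/\tau)$ for $|t|\le\tau/2$, and let $\chi=0$ elsewhere. The convolution $\psi=\chi*\chi$ is even, of class $C^4$, and supported in $[-\tau,\tau]$. Its transform $\hat\psi(\omega)=\int\psi(t)\cos\omega t\,dt$ equals $\hat\chi(\omega)^2\ge0$. Direct computation gives, for $0\le t\le\tau$ and $y=\pi(1-t/\tau)$:

$$-\psi'(t)=2\sin y\,(\sin y-y\cos y)\ge0,\qquad -\psi''(0)=\frac{2\pi^2}{\tau}$$

Using Fubini's theorem, (9) and integration by parts, we obtain:

$$Q:=\int\hat\psi\,d\sigma=\int_{-\tau}^{\tau}\psi''C\,dt=-2\int_0^\tau\psi'(t)\cos\beta t\,dt$$

$$\int\omega^2\hat\psi\,d\sigma=-\int_{-\tau}^{\tau}\psi^{(4)}C\,dt=-2\psi''(0)+\beta^2Q$$

Since $\omega^2\ge1+\beta^2$ on the support of $\sigma$, these identities give $Q\le4\pi^2/\tau$.

On the other hand, $\beta\tau\le\pi$ implies $\cos\beta t\ge\cos(\pi t/\tau)$ on $[0,\tau]$. Hence:

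$$Q\ge-2\int_0^\tau\psi'(t)\cos\frac{\pi t}{\tau}\,dt=\frac{4\tau}{\pi}\int_0^\pi y\sin y\cos^2y\,dy=\frac{4\tau}{3}$$

Comparing the two bounds yields $\tau^2\le3\pi^2$. **Q.E.D.**

### 6.3 Proof of Theorem 4

Fix $\tau>0$. Suppose there are pools of spread at most $R_n\to\infty$ with $N_n\ge\frac\tau4\sqrt{R_n}$ thresholds. We show that $\tau\le\sqrt3\,\pi$. Together with (6), this gives the limit. It also gives finiteness, since $N(K)$ is nondecreasing.

Call a function *negligible* if it is $O(e^{-\tau'/\sqrt x})$ as $x\downarrow0$ for every $\tau'<\tau$. This property is preserved by integration from $0$ and by multiplication by any power of $x$.

**Step 1: A limiting measure.** Let $S$ be the largest value of $s$ in the $n$th pool. Substitute $x=\phi/S+1/R_n$, and replace $s$ by $s/S-1/R_n$. After normalization, $\mu$ becomes a probability measure $\nu_n$ on $[0,1]$. Up to a positive constant factor, $V$ becomes:

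$$V_n=p_n(2m_2m_3^2-m_2^2m_4)-(1-p_n)m_4$$

Here $0<p_n<1$, and the $m_j$ are now formed from $\nu_n$. This function has at least $2N_n-1$ zeros in $x>1/R_n$. By Lemma 2, at most two lie in $x\ge1$.

Pass to a subsequence along which $p_n\to p$ and $\nu_n\to\nu$ weakly. Then $V_n$ converges locally uniformly on $\mathbb C\setminus[-1,0]$ to the function $V_\infty$ formed from $p$ and $\nu$. As $x\to\infty$, we have $V_\infty\sim-(1-p)x^{-4}$ if $p<1$, and $V_\infty\sim x^{-8}$ if $p=1$. So $V_\infty\not\equiv0$.

**Step 2: The function $V_\infty$ is negligible.** Put $x=\xi^{-2}$ with $\operatorname{Re}\xi>0$. For $s\ge0$:

$$|\xi^{-2}+s|=|\xi|^{-1}\,|\xi^{-1}+s\xi|\ge\frac{\operatorname{Re}\xi}{|\xi|^3}$$

On $\operatorname{Re}\xi\ge1$ we thus have $|m_j|\le|\xi|^{3j}$. The analytic function $H_n(\xi)=\xi^{-24}V_n(\xi^{-2})$ is bounded by 3 there.

Fix a real $\xi>1$. By Hurwitz's theorem, the number of zeros of $H_n$ in $[1,\xi]$ is bounded as $n\to\infty$. Therefore $H_n$ has at least $2N_n-O(1)$ zeros $\xi_j$ in $(\xi,\sqrt{R_n})$. Dividing by their Blaschke factors for the half-plane $\operatorname{Re}\xi>1$ preserves the bound 3. Hence:

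$$|H_n(\xi)|\le3\prod_j\frac{\xi_j-\xi}{\xi_j+\xi-2}\le3\left(1-\frac{2(\xi-1)}{\sqrt{R_n}+\xi-2}\right)^{2N_n-O(1)}$$

Letting $n\to\infty$, we obtain $|V_\infty(\xi^{-2})|\le3\xi^{24}e^{-\tau(\xi-1)}$ for every $\xi>1$. So $V_\infty$ is negligible.

From now on, the $m_j$ are formed from $\nu$. They satisfy $2^{-j}\le m_j\le x^{-j}$ for $0<x\le1$. In particular $m_4$ is not negligible, so $p>0$.

**Step 3: The limit follows a circle or a parabola.** Put $\eta=(1-p)/p$, and define:

$$Y(x)=\int_{m_2(x)}^\infty\frac{dy}{(\eta+y^2)^{3/2}}$$

Then $Y>0$ and $\eta Y<1$. Inverting this relation, and separately differentiating it twice, we obtain:

$$m_2=G(Y),\qquad G(Y)=\frac{1-\eta Y}{\sqrt{Y(2-\eta Y)}},\qquad Y''=\frac{6V_\infty}{p\,(\eta+m_2^2)^{5/2}}$$

Thus $Y''$ is negligible. For some constants $y_0\ge0$ and $y_1$:

$$Y=y_0+y_1x+\text{negligible}$$

Suppose that $y_0>0$. Then $m_2$ differs negligibly from $\gamma(x)=G(y_0+y_1x)$, which is analytic at $0$. Take the $j$th divided differences of both functions at $h,2h,\dots,(j+1)h$, and let $h\downarrow0$. The mean value theorem and monotone convergence give, for a constant $D$ and all $j\ge0$:

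$$(j+1)\int s^{-j-2}\,d\nu(s)=\frac{|\gamma^{(j)}(0)|}{j!}\le D^{j+1}$$

So the support of $\nu$ stays away from $0$, and $V_\infty$ is analytic at $0$. Being negligible, it must vanish identically, contrary to Step 1. Therefore $y_0=0$.

Now $y_1\ge0$ because $Y>0$. If $y_1=0$, then $Y$ is negligible, and $m_2\sim(2Y)^{-1/2}$ violates $m_2\le x^{-2}$. Hence $y_1>0$.

Since $G'(Y)=O(Y^{-3/2})$ near $0$, it follows that $m_2-G(y_1x)$ is negligible. In particular $m_2$ is integrable at $0$, so $\nu(\{0\})=0$. The function $G$ is the derivative of $\sqrt{Y(2-\eta Y)}$. Integrating as in (5), we obtain:

$$\int\frac{s^{-2}\,d\nu(s)}{1/x+1/s}=\sqrt{\frac2{y_1}}\,\sqrt{x(1-\beta^2x)}+\text{negligible},\qquad\beta=\sqrt{\frac{\eta y_1}{2}} \tag{10}$$

**Step 4: Applying Lemma 3.** Substitute $1/x=w^2+\beta^2$ and $\omega=\sqrt{\beta^2+1/s}$. Let $\sigma$ be the image of $\sqrt{y_1/2}\;s^{-2}d\nu(s)$ under the second substitution. Since $s\le1$, it is supported in $[\sqrt{1+\beta^2},\infty)$. Also:

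$$\sqrt{x(1-\beta^2x)}=\frac{w}{w^2+\beta^2},\qquad\frac1{\sqrt x}\ge w$$

So (10) gives (8) with any $\tau'\in(0,\tau)$ in place of $\tau$. Lemma 3 yields $\tau'\le\sqrt3\,\pi$ for all such $\tau'$, and hence $\tau\le\sqrt3\,\pi$. **Q.E.D.**

## 7. Implications for decision-making and conclusion

Among pools, the identity $\phi_e+\rho_e=1$ characterizes evidence of a single strength. With any heterogeneity, every threshold is reached before prior and posterior sum to 1. Passing a bend of the curve and reaching a sum of 1 are then different benchmarks, and the second is always the more demanding.

The spread also controls how many bends there can be. Up to $2+\sqrt3$ there is at most one threshold, and beyond it the largest possible number grows like $1.36\sqrt K$. One question remains open. We conjecture that $K_k$ is the exact infimum of the spreads that allow $k$ thresholds. Theorem 2 proves this for $k=2$, and Theorem 4 proves it up to a factor tending to 1 as $k\to\infty$. We have not proved it for any individual $k\ge3$.
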